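# An Elementary Proof of the Asymptotic Minimax Approximation for Emission Tomography with Anatomical Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Hero, Piramuthu, Fessler and Titus asserted that, as the number of MRI scans grows, their minimax objective for emission computed tomography approaches a penalized maximum likelihood (PML) objective with Gaussian-smoothed Gibbs weights. Their proof sketch rests on the Bernstein–von Mises theorem. In this paper the approximation is proved from first principles, using a one-line bound on the Gibbs prior and a classical testing argument. Asymptotic normality is not used, and the testing and prior mass conditions are weaker than the textbook Bernstein–von Mises hypotheses. The result is uniform over bounded sets of images and requires the weights to be continuous at the true boundary parameter. For the original binary weights, continuity holds unless the true boundary passes through a pixel center. These two qualifications are absent from the original statement, and examples show that it is false without them.

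**Keywords:** Emission tomography, side information, Gibbs penalty, penalized maximum likelihood, posterior consistency, asymptotic marginalization.

## I. Introduction

When may an average of Gibbs priors be replaced by a single Gibbs prior with averaged weights? The question arises in emission computed tomography (ECT) when an organ boundary, estimated from a magnetic resonance image (MRI), determines where the reconstruction should not be smoothed. Averaging the prior over the uncertain boundary gives a non-quadratic penalty that is costly to evaluate. Averaging the weights gives a quadratic penalty that can be computed in advance.

Blurred weights were proposed for imperfect side information in [2], and weights derived from spline boundary estimates were developed in [3], [4]. Hero, Piramuthu, Fessler and Titus [1] gave weight averaging a minimax justification. Their key result [1, Prop. 2] states that the two objectives agree asymptotically, up to an additive constant. Later work such as [5] treats MRI-aided tomography in a different limit, that of increasing ECT acquisition time.

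The only proof of this result known to us is the sketch in [1, App. E]. It uses Jensen's inequality and posterior concentration to move the average inside the exponential. It also needs the Bernstein–von Mises theorem [6] to replace the posterior by a Gaussian.

We keep the concentration idea of [1] and simplify the argument in three ways. First, each objective is compared with the ideal objective built from the true boundary. The posterior and the Gaussian are then never compared with each other, so asymptotic normality, likelihood expansions and Fisher information all drop out. Second, a single deterministic estimate gives both the upper and the lower inequality. Third, the one statistical fact still needed, posterior consistency, is proved directly in a few lines. The argument for that step is classical: it combines the testing method of Schwartz [7] with an inequality of Le Cam (see [8, Sec. 2.3]).

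Section II gives the model and assumptions. Section III states the approximation and its consequence for the estimators. Section IV shows that the qualifications in the theorem cannot be dropped. The complete proof of the theorem is in Appendices A–C and uses none of the cited results. Appendices D–F contain supplements on which it does not depend.

## II. MRI-aided ECT Objectives

### A. Model

Let $\lambda=(\lambda_1,\dots,\lambda_P)$ be the tracer image and let $L(\lambda)=\ln f(Y_{\rm E}|\lambda)$ be the ECT loglikelihood. For pixel neighborhoods $N_j$, weights $w_{jk}\in[0,1]$ and a fixed $\beta>0$, define

$$
R(\lambda,w)=\sum_{j=1}^P\sum_{k\in N_j}w_{jk}(\lambda_j-\lambda_k)^2,
\qquad
S(\lambda)=\beta\sum_{j=1}^P\sum_{k\in N_j}(\lambda_j-\lambda_k)^2. \tag{1}
$$

The Gibbs prior is $\rho(w)e^{-\beta R(\lambda,w)}$, where $\rho(w)$ is a normalizing factor. The weights are a measurable function $w(\theta)$ of a boundary parameter $\theta\in\mathbb R^K$, and $\rho(w(\theta))$ is positive, bounded and measurable.

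The *binary weights* of [1, Eq. (16)] have $w_{jk}(\theta)=1$ when pixels $j$ and $k$ lie on the same side of the boundary, and $w_{jk}(\theta)=0$ otherwise. Only finitely many weight maps then occur, so any positive normalizing factors are allowed.

The MRI data are $n$ independent scans with common law $Q_\theta$, $\theta\in\Theta\subset\mathbb R^K$, having jointly measurable densities $f_\theta$. The true parameter is $\theta_o$, and limits in probability (i.p.) are taken under $\theta_o$ as $n\to\infty$. Write $w_o=w(\theta_o)$ and $\rho_o=\rho(w_o)$.

Let $\pi$ be a prior on $\Theta$, possibly depending on $n$, and let $\Pi_n$ be its posterior given the scans. In [1], $\pi$ is the least favorable distribution. Let $G_n$ be a data-dependent smoothing distribution on $\mathbb R^K$. The two objectives [1, Eqs. (28), (14), (32)] are

$$
\Phi_{\rm minimax}(\lambda)=L(\lambda)+\ln\int\rho(w(\theta))\,e^{-\beta R(\lambda,w(\theta))}\,d\Pi_n(\theta), \tag{2}
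$$

$$
\Phi_{\rm PML}(\lambda)=L(\lambda)-\beta R(\lambda,\tilde w),
\qquad \tilde w=\int w(\theta)\,dG_n(\theta). \tag{3}
$$

The ideal objective is

$$
\Phi_o(\lambda)=L(\lambda)-\beta R(\lambda,w_o).
$$

In a difference of two objectives, the common term $L$ is always understood to be cancelled.

### B. Assumptions

Let $V_\delta=\{\theta:\|\theta-\theta_o\|\ge\delta\}$. A sequence of random probability measures *concentrates* if the mass it gives to $V_\delta$ tends to zero i.p. for every $\delta>0$. The total variation distance is $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

**(A1) Testing.** For each $\delta>0$ there are an integer $m$ and an event $\mathcal E$, determined by $m$ scans, such that $Q_{\theta_o}^m(\mathcal E)\le 1/16$ and $Q_\theta^m(\mathcal E^c)\le1/16$ for all $\theta\in\Theta\cap V_\delta$.

**(A2) Prior mass.** The sets $B_n=\{\theta\in\Theta:\|Q_\theta-Q_{\theta_o}\|\le n^{-2}\}$ satisfy $n^{-1}\ln\pi(B_n)\to0$.

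**(A3) Smoothing.** The sequence $G_n$ concentrates.

**(A4) Continuity.** Both $w(\theta)$ and $\rho(w(\theta))$ are continuous at $\theta_o$.

The following comments relate these assumptions to [1].

1. The textbook form of the Bernstein–von Mises theorem [9, Thm. 10.1] assumes uniformly consistent tests of $\theta_o$ against each $V_\delta$, differentiability in quadratic mean with nonsingular information, and a prior density that is positive and continuous at $\theta_o$. Thresholding the tests at $1/2$ gives (A1). Differentiability gives
$$\|Q_\theta-Q_{\theta_o}\|\le\|\sqrt{f_\theta}-\sqrt{f_{\theta_o}}\|_2=O(\|\theta-\theta_o\|),$$
so $\pi(B_n)\ge cn^{-2K}$ for large $n$, which gives (A2). Appendix F checks both conditions directly for the B-spline MRI model on a compact parameter set.

2. In [1] the regularity conditions are specified by reference to (B1)–(B7) of [6, Sec. 17.7]. We have not compared that list with (A1)–(A2) item by item, and no comparison is needed. Theorem 1 below also holds under any other conditions that make $\Pi_n$ concentrate, and concentration is the first conclusion that [1, Thm. 1] draws from that list.

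3. In [1], $G_n$ is Gaussian with mean $T_n\to\theta_o$ and covariance $\Sigma_n\to0$ i.p. The covariance is $1/n$ times a convergent matrix. Thus (A3) follows from Chebyshev's inequality:
$$G_n(V_\delta)\le\delta^{-2}\left(\|T_n-\theta_o\|^2+\operatorname{tr}\Sigma_n\right).$$

4. Take binary weights and the spline boundary $r_\theta(\phi)=\mathbf B^T(\phi)\theta$. The weight map is locally constant off the finitely many hyperplanes $\mathbf B^T(\phi_j)\theta=r_j$, where $(\phi_j,r_j)$ are the polar coordinates of the pixel centers. Hence (A4) holds unless the true boundary passes through a pixel center. Such continuity is used tacitly in [1, Eq. (60)].

## III. Asymptotic Minimax Approximation

### A. Two Lemmas

The first lemma, proved in Appendix A, is the only place in the proof of the theorem where the MRI likelihood is used.

**Lemma 1:** *Under (A1) and (A2), the posterior $\Pi_n$ concentrates.*

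To measure the effect of using $\theta$ in place of $\theta_o$, define

$$
a(\theta)=\max\left\{\max_{j,k}|w_{jk}(\theta)-w_{jk}(\theta_o)|,\ \left|\frac{\rho(w(\theta))}{\rho_o}-1\right|\right\},
\qquad
d_n=\int a\,d\Pi_n+\int a\,dG_n+\frac1n. \tag{4}
$$

The term $1/n$ only keeps $d_n$ positive. The second lemma, proved in Appendix B, is deterministic and needs none of (A1)–(A4).

**Lemma 2:** *If $e^{2S(\lambda)}d_n\le1/2$, then*

$$
\left|\Phi_{\rm minimax}(\lambda)-\ln\rho_o-\Phi_o(\lambda)\right|+\left|\Phi_{\rm PML}(\lambda)-\Phi_o(\lambda)\right|\le2e^{2S(\lambda)}d_n. \tag{5}
$$

### B. Main Result

The following is [1, Prop. 2] with its range of validity made explicit. It is proved in Appendix C.

**Theorem 1:** *Assume (A3) and (A4). Assume also (A1) and (A2), or any other conditions under which $\Pi_n$ concentrates. Then there are $C_n$, $\gamma_n>0$ and $M_n$, depending on neither $\lambda$ nor $Y_{\rm E}$, with $\gamma_n\to0$ and $M_n\to\infty$ i.p., such that*

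$$
\Phi_{\rm PML}(\lambda)\ \le\ \Phi_{\rm minimax}(\lambda)-C_n\ \le\ \Phi_{\rm PML}(\lambda)+\gamma_n \tag{6}
$$

*for all $\lambda$ with $S(\lambda)\le M_n$. Moreover, for any fixed bounded set of images, $C_n$ and $\gamma_n$ can be chosen, still with $\gamma_n\to0$ i.p., so that (6) holds on that set for every $n$ and all data.*

The equivalence of the estimators, which [1] infers without a separate argument, is proved in Appendix D.

**Corollary 1:** *Let the hypotheses of Theorem 1 hold. Let the ECT counts be independent Poisson variables with mean vector $\mathbf A\lambda+b$, where $\mathbf A$ and $b$ are nonnegative and $\mathbf A$ has no zero column. Fix $Y_{\rm E}$ and suppose that $\Phi_o$ has a unique maximizer $\hat\lambda_o$ over $\lambda\ge0$. Then the maximizers of $\Phi_{\rm minimax}$ and of $\Phi_{\rm PML}$ over $\lambda\ge0$ converge i.p. to $\hat\lambda_o$.*

The shape of $G_n$ plays no role in these results. In particular, they hold for the plug-in weights $w(T_n)$, since a point mass at a consistent estimator satisfies (A3).

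## IV. Range of Validity

### A. Necessity of the Qualifications

Consider two neighboring pixels joined by the weight $w(\theta)=1_{\{\theta>0\}}$, so that the boundary crosses one of them at $\theta=0$. Let each scan be $N(\theta,1)$, let $\bar Y$ be the sample mean, and let $G_n=N(\bar Y,1/n)$. Put $p=\Pi_n(\theta>0)$ and $q=G_n(\theta>0)\in(0,1)$. As a function of $t=S(\lambda)\in[0,\infty)$, the difference $\Phi_{\rm minimax}-\Phi_{\rm PML}$ is

$$
D(t)=\ln(u+ve^{-t})+qt,\qquad u=(1-p)\rho(0),\quad v=p\rho(1).
$$

The Bernstein–von Mises theorem holds in each of the following cases.

1. *The upper inequality cannot be required for all $\lambda$ at once.* Take $\theta_o=1$ and $\pi=N(0,1)$. Then $u>0$, so $D(t)\to+\infty$ as $t\to\infty$, for every $n$.

2. *The lower inequality cannot be required for all $\lambda$ at once.* Take $\theta_o=1$ and a smooth prior density supported in $[1/2,3/2]$ and positive at $1$. Then $p=1$, so $D(t)=\ln\rho(1)-(1-q)t\to-\infty$.

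3. *Assumption (A4) cannot be dropped.* Take $\theta_o=0$ and $\pi=N(0,1)$. If (6) holds at $t=0,1,2$, then
$$
2\gamma_n\ge D(0)-2D(1)+D(2)=\ln\left(1+\frac{uv(1-e^{-1})^2}{(u+ve^{-1})^2}\right).
$$
The right side is bounded away from zero for $p\in[1/3,2/3]$. Here $p$ is the standard normal distribution function evaluated at $n\bar Y/\sqrt{n+1}$, so this event has probability tending to $1/3$. Thus $\gamma_n$ does not tend to zero i.p., whatever $C_n$ is chosen.

### B. A Global Lower Inequality

The Jensen step in [1, Eq. (57)] is valid for all $\lambda$, but it produces weights averaged over $\Pi_n$ rather than over the Gaussian. The next result recovers that version and gives conditions under which it extends to Gaussian weights. It is proved in Appendix E.

**Proposition 1:** *Let the hypotheses of Theorem 1 hold with binary weights. Suppose that either*

*(i) $G_n=\Pi_n$; or*

*(ii) $G_n$ is a nondegenerate Gaussian with $T_n\to\theta_o$ i.p. and $n\Sigma_n$ bounded in probability, the Kullback–Leibler divergence $\mathrm{KL}(Q_{\theta_o}\|Q_\theta)$ is finite for all $\theta\in\Theta$, and $\pi$ is a fixed prior giving positive mass to every level set of $w$ that has positive Lebesgue measure.*

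*Then $C_n$ and $\gamma_n$ in the first assertion of Theorem 1 can be chosen so that, almost surely, the left inequality in (6) holds for every $\lambda$.*

## V. Conclusion and Future Work

For bounded sets of images, and weights continuous at the true boundary, the minimax and smoothed PML objectives agree asymptotically because both approach the ideal objective. This needs only that the two averaging distributions concentrate.

Two questions remain. As in [1], the regularity of the least favorable prior is assumed, and we have not shown that an exactly least favorable prior satisfies (A2). Also, since plug-in weights obey the same limit theorem, an explanation of the gains from smoothing reported in [1] will need a finer analysis.

## Appendix

### A. Proof of Lemma 1

Fix $\delta>0$, write $V=\Theta\cap V_\delta$, and take $m$ and $\mathcal E$ from (A1). Form $J=\lfloor n/m\rfloor$ disjoint blocks of $m$ scans, and let $\mathcal E_n$ be the event that $\mathcal E$ occurs in at least half of them.

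This majority vote errs only if at least $J/2$ blocks err. There are at most $2^J$ such sets of blocks, and all blocks in a given set err with probability at most $16^{-J/2}$. Hence

$$
Q_{\theta_o}^n(\mathcal E_n)\le2^{-J},\qquad Q_\theta^n(\mathcal E_n^c)\le2^{-J}\quad(\theta\in V).
$$

Let $g=1_{\mathcal E_n^c}\,\Pi_n(V)\in[0,1]$. By Bayes' rule and Fubini's theorem,

$$
\int E_\theta[g]\,d\pi(\theta)=\int_VQ_\theta^n(\mathcal E_n^c)\,d\pi(\theta)\le2^{-J}.
$$

For $\theta\in B_n$ we have $\|Q_\theta^n-Q_{\theta_o}^n\|\le n\|Q_\theta-Q_{\theta_o}\|\le1/n$, so $E_{\theta_o}[g]\le E_\theta[g]+1/n$. Averaging this over $B_n$ with respect to $\pi$ gives

$$
E_{\theta_o}[\Pi_n(V)]\le Q_{\theta_o}^n(\mathcal E_n)+E_{\theta_o}[g]\le2^{-J}+\frac{2^{-J}}{\pi(B_n)}+\frac1n.
$$

The right side tends to zero by (A2), and Markov's inequality completes the proof. $\square$

### B. Proof of Lemma 2

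Fix $\lambda$ and write $S=S(\lambda)$. Put

$$
x(\theta)=\beta R(\lambda,w_o)-\beta R(\lambda,w(\theta)),\qquad z(\theta)=\rho(w(\theta))/\rho_o.
$$

Since $R$ is linear in $w$,

$$
\Phi_{\rm minimax}-\ln\rho_o-\Phi_o=\ln\int ze^x\,d\Pi_n,
\qquad
\Phi_{\rm PML}-\Phi_o=\int x\,dG_n.
$$

By (1) and (4), $|x|\le S$, $|x|\le aS$ and $|z-1|\le a$. Therefore

$$
|ze^x-1|\le|z-1|e^x+|e^x-1|\le a(1+S)e^S\le ae^{2S}.
$$

So $y=\int ze^x\,d\Pi_n$ satisfies $|y-1|\le e^{2S}\int a\,d\Pi_n\le1/2$, and hence $|\ln y|\le2|y-1|$. The left side of (5) is thus at most

$$
2e^{2S}\int a\,d\Pi_n+S\int a\,dG_n\le2e^{2S}d_n. \qquad\square
$$

### C. Proof of Theorem 1

Both $\Pi_n$ and $G_n$ concentrate, the former by Lemma 1 or by hypothesis. If $\nu_n$ is either of them, then

$$
\int a\,d\nu_n\le\sup_{\theta\notin V_\delta}a(\theta)+(\sup a)\,\nu_n(V_\delta).
$$

The first term tends to zero with $\delta$, by (A4). The second tends to zero i.p. for each $\delta$, since $a$ is bounded. Thus $d_n\to0$ i.p. Set

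$$
M_n=-\tfrac14\ln(4d_n),\qquad C_n=\ln\rho_o-\sqrt{d_n},\qquad\gamma_n=2\sqrt{d_n}.
$$

If $S(\lambda)\le M_n$, then $M_n\ge0$, so $d_n\le1/4$ and $2e^{2S(\lambda)}d_n\le\sqrt{d_n}\le1/2$. Lemma 2 gives

$$
\left|\Phi_{\rm minimax}(\lambda)-\Phi_{\rm PML}(\lambda)-\ln\rho_o\right|\le\sqrt{d_n}, \tag{7}
$$

which is (6).

On a fixed bounded set, take $C_n$ to be the infimum of $\Phi_{\rm minimax}-\Phi_{\rm PML}$, and $\gamma_n$ to be its oscillation plus $1/n$. Both are finite because this difference is continuous on $\mathbb R^P$, and (6) then always holds. With probability tending to one the set lies in $\{S\le M_n\}$, and then (7) gives $\gamma_n\le2\sqrt{d_n}+1/n$. $\square$

### D. Proof of Corollary 1

This is the usual argument for convergence of maximizers [9, Sec. 5.2]. Let $\Psi_n$ be either $\Phi_{\rm minimax}-\ln\rho_o$ or $\Phi_{\rm PML}$. Then $\Psi_n\le L+c$, where $c=\sup_\theta\ln(\rho(w(\theta))/\rho_o)\ge0$.

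Since $\mathbf A$ has no zero column, $L(\lambda)\to-\infty$ as $\|\lambda\|\to\infty$ with $\lambda\ge0$. Hence

$$
\Lambda=\{\lambda\ge0:L(\lambda)\ge\Phi_o(\hat\lambda_o)-c-1\}
$$

is compact and contains $\hat\lambda_o$. By Lemma 2 and Appendix C, $\epsilon_n=\sup_\Lambda|\Psi_n-\Phi_o|\to0$ i.p.

When $\epsilon_n<1$, every $\lambda\ge0$ outside $\Lambda$ satisfies $\Psi_n(\lambda)<\Phi_o(\hat\lambda_o)-1<\Psi_n(\hat\lambda_o)$. Every maximizer $\hat\lambda$ of $\Psi_n$ then lies in $\Lambda$ and satisfies $\Phi_o(\hat\lambda)\ge\Phi_o(\hat\lambda_o)-2\epsilon_n$. Since $\Phi_o$ is continuous on $\Lambda$ and has a unique maximizer, $\hat\lambda\to\hat\lambda_o$ i.p. $\square$

### E. Proof of Proposition 1

For each of the finitely many weight maps $v$, let $p_v=\Pi_n(w=v)$ and $q_v=G_n(w=v)$. Concavity of the logarithm gives the variational bound familiar from the EM algorithm [10]:

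$$
\ln\sum_vp_v\rho(v)e^{-\beta R(\lambda,v)}\ge C_n'-\beta R(\lambda,\tilde w),
\qquad
C_n'=\sum_{v:\,q_v>0}q_v\ln\frac{p_v\rho(v)}{q_v}.
$$

This is the left inequality in (6), for all $\lambda$. By (7), the right inequality holds on $\{S\le M_n\}$ with $\gamma_n=\sqrt{d_n}+|C_n'-\ln\rho_o|$. It remains to show that $C_n'\to\ln\rho_o$ i.p.

By (A4), $w=w_o$ outside some $V_\delta$, so $p_{w_o}$ and $q_{w_o}$ tend to one i.p. This settles case (i), where $C_n'$ is the constant of [1, Eq. (58)].

In case (ii) it suffices to show that $q_v\ln p_v\to0$ i.p. for each $v\ne w_o$ whose level set has positive Lebesgue measure. When $\|T_n-\theta_o\|\le\delta/2$, the Gaussian fourth moment gives

$$
q_v\le3(2/\delta)^4(\operatorname{tr}\Sigma_n)^2=O_P(n^{-2}).
$$

Choose $U\subset\{w=v\}$ with $\pi(U)>0$ on which the divergence is at most some $\kappa<\infty$. Let $\ell_n(\theta)$ be the loglikelihood ratio of $\theta$ to $\theta_o$ for $n$ scans. Then $E_{\theta_o}[e^{\ell_n(\theta)}]\le1$. In particular the positive part of $\ell_1$ has mean at most one, so $E_{\theta_o}|\ell_n(\theta)|\le n(\kappa+2)$ on $U$. By Jensen's inequality,

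$$
0\le-\ln p_v\le\ln\int e^{\ell_n}d\pi-\ln\pi(U)-\frac1{\pi(U)}\int_U\ell_n\,d\pi.
$$

Thus $-\ln p_v$ is almost surely finite and is $O_P(n)$, and $q_v\ln p_v=O_P(1/n)$. $\square$

### F. Conditions (A1) and (A2) for the B-Spline MRI Model

In [1, Eqs. (4)–(7)] a scan is a mean image $\mu_\theta\in L^2(R_f)$ plus white Gaussian noise of level $\sigma$, where $R_f$ is the field of view. With $R_\theta$ the region inside the boundary, $H$ the Gaussian point spread function and $c_0$ the contrast,

$$
\mu_\theta-\mu_{\theta'}=c_0\,(1_{R_\theta}-1_{R_{\theta'}})*H.
$$

Suppose that the intensity levels are known with $c_0\ne0$, that the spline basis is linearly independent, and that $\Theta$ is compact with $r_\theta>0$ throughout. Let $\pi$ be a fixed prior whose density is positive and continuous at the interior point $\theta_o$.

The symmetric difference of $R_\theta$ and $R_{\theta'}$ has area $\frac12\int|r_\theta^2-r_{\theta'}^2|\,d\phi=O(\|\theta-\theta'\|)$. Since $H$ is bounded, $\theta\mapsto\mu_\theta$ is Lipschitz. For Gaussian shifts, $\|Q_\theta-Q_{\theta_o}\|\le\|\mu_\theta-\mu_{\theta_o}\|_2/\sigma$. So $B_n$ contains a ball about $\theta_o$ of radius proportional to $n^{-2}$, and (A2) follows.

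The convolution above is real analytic, so if it vanishes on $R_f$ it vanishes everywhere. The Fourier transform of $H$ has no zeros, so the two regions then agree and $\theta=\theta'$.

Fix $\delta$, and let $\mathcal P_N$ be the projection onto the first $N$ elements of an orthonormal basis of $L^2(R_f)$. The relatively open sets $\{\theta\in\Theta:\mathcal P_N(\mu_\theta-\mu_{\theta_o})\ne0\}$ increase with $N$ and cover the compact set $\Theta\cap V_\delta$. Hence there are $N$ and $\eta>0$ such that $\|\mathcal P_N(\mu_\theta-\mu_{\theta_o})\|_2\ge\eta$ on that set.

Let $\bar Y$ be the average of $m$ scans, and take $\mathcal E=\{\|\mathcal P_N(\bar Y-\mu_{\theta_o})\|_2>\eta/2\}$. By Chebyshev's inequality both error probabilities are at most $4N\sigma^2/(m\eta^2)$. This gives (A1) for large $m$. $\square$
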